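# EXPECTED VALUE RECEDING HORIZON CONTROL OF STABLE LINEAR SYSTEMS CAN GENERATE ARBITRARY LIPSCHITZ DYNAMICS

Claude

*Autonomous unpublished manuscript*

Abstract: This paper asks what the minimization of an expected quadratic cost guarantees about the closed-loop behaviour of a constrained linear system. Receding horizon control over affine policies is known to be input-to-state stable (ISS) when the unconstrained optimal regulator is admissible and supplies the terminal conditions. We construct stable plants with symmetric constraints for which this regulator misses admissibility by an arbitrarily small factor, and whose closed loop reproduces any prescribed Lipschitz dynamics on a compact set. The reproduction is exact for every horizon $N\ge4$, every feasible choice of terminal weight and set, and every allowable disturbance sequence. Even with box constraints, the closed loop can have several stationary distributions, and ISS is undecidable. Optimizing over arbitrary policies does not restore stability: the infinite horizon optimal regulator of a stable plant with several saturating inputs and Gaussian noise can make the origin unstable. For affine policies and compact constraints, a convex modification of the cost restores ISS under standard terminal conditions.

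Keywords: Predictive Control, Stochastic Control, Optimal Control, Input-to-State Stability, Undecidability

## 1. INTRODUCTION

This paper studies the dynamics that result when a constrained linear system is controlled by minimizing the expected value of a positive definite quadratic cost. Without constraints, the optimal law is the linear quadratic regulator (LQR), which is stabilizing. Without disturbances, receding horizon control (RHC) is stabilizing under standard terminal conditions (Mayne *et al.*, 2000). We show that optimality ceases to imply stability when constraints and disturbances are both present.

Goulart and Kerrigan (2006, 2008) proved that expected value RHC over the affine policies of (Goulart *et al.*, 2006) is input-to-state stable (ISS), provided that the LQR is robustly admissible and is used as the terminal controller. In that situation the closed loop eventually behaves like the LQR (Wang *et al.*, 2008; Munoz-Carpintero and Cannon, 2019). The result therefore leaves out the problems in which the constraints matter in steady state. For other terminal controllers, McAllister and Mohajerin Esfahani (2024) bound the mean square of the state and show by example that ISS can be lost; they have in mind operating points on or near a constraint. Trodden and Li (2026) study difficulties caused by random input losses. One might still expect stability to return when the constraints are symmetric, the horizon is long or the policies are unrestricted. One might at least expect the closed loop to settle into a unique stationary regime. We prove the following.

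*Affine policies (Theorem 6, Corollary 7).* For any Lipschitz map $F$ of a compact subset of Euclidean space into itself, there is a stable plant with symmetric constraints whose closed loop satisfies $Hx^+=F(Hx)$ on a robustly invariant set, for some matrix $H$. One plant serves for all horizons $N\ge4$, all feasible terminal data and all allowable disturbances. It can be chosen so that the theorem of Goulart and Kerrigan would apply if the disturbance bound were reduced by one per cent, or by any other prescribed fraction.

*Arbitrary policies (Theorem 9, Corollary 10).* The same dynamics are reproduced, to any prescribed one-step accuracy, while the disturbances stay in a given compact symmetric set of sufficiently small probability that contains the origin. This includes the infinite horizon optimal law. In particular, the optimal regulator for a stable plant with saturating inputs and Gaussian noise, a problem going back to (Wonham and Cashman, 1969), can destabilize the plant. For box constraints, stability is undecidable in both policy classes (Corollary 12).

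*A remedy (Theorem 14).* Since terminal data cannot prevent this behaviour, we change the cost. For affine policies and compact constraints, a convex modification gives ISS for any admissible linear terminal controller, with the same feasible set. It leaves the law of Goulart and Kerrigan unchanged when their assumption holds.

Earlier results of a similar character rely on freedoms that are not available here. Boldrin and Montrucchio (1986) obtain arbitrary smooth optimal dynamics from heavy discounting and a general concave utility. Baes *et al.* (2008) represent any continuous feedback law by a parametric convex program built for that law. Löfberg (2026) proves that stability of deterministic linear RHC is undecidable, already at horizon one. Our cost is quadratic and undiscounted, the horizon may be arbitrarily long, and the standard terminal conditions may be imposed. Our plants are, however, built for the purpose: they have several inputs, stable uncontrollable modes and widely separated scales.

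*Notation:* A *symmetric body* is a compact convex set $Y=-Y$ with the origin in its interior, and a *box* is a symmetric body that is a product of intervals. Euclidean projection onto $Y$ is $\mathrm{proj}_Y$, and $\mathrm{sat}$ is projection onto the cube $[-1,1]^q$. We write $\|x\|_P^2:=x'Px$, $\|x\|^2:=x'x$, $\|f\|_{\mathbb E}^2:=\mathbb E\|f\|^2$ and $a_+:=\max\{a,0\}$. The vector of ones is $\mathbf 1$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

## 2. DEFINITIONS AND STANDING ASSUMPTIONS

The plant is

$$x^+=Ax+Bu+Gw, \tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and disturbance $w\in\mathbb R^r$. The controller is designed for independent, identically distributed disturbances with zero mean and finite covariance $C_w\succ0$. The constraint is $(x,u)\in Z$, where $Z$ is closed and convex, bounds the input, and has the origin in its interior.

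The *terminal data* are a matrix $P\succeq0$ and a closed convex set $X_f$. A *policy* makes each $u_k$, $0\le k<N$, a function of $w_0,\dots,w_{k-1}$. It is *admissible* from $x_0=x$ if $(x_k,u_k)\in Z$ for $k<N$ and $x_N\in X_f$. Its cost is

$$V_N:=\mathbb E\Big[\|x_N\|_P^2+\sum_{k=0}^{N-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)\Big],\qquad Q,R\succ0. \tag{2}$$

We use two classes of policies.

- *Affine policies* have the form $u_k=v_k+\sum_{j<k}M_{k,j}w_j$. Here $w$ lies in a compact convex set $W$ with the origin in its interior, and the constraints must hold for all sequences in $W$. This is the setting of (Goulart and Kerrigan, 2006), with disturbance set $GW$.
- *Arbitrary policies* are Borel functions. Here $w$ may be unbounded, and the constraints must hold almost surely.

Let $X_N$ be the set of states from which an admissible policy exists. In either class the admissible policies form a closed, bounded, convex subset of $L^2$, on which (2) is continuous and strictly convex. Each $x\in X_N$ therefore has a unique optimal policy. Its cost is $V_N^*(x)$ and its first input is the RHC law $\mu_N(x)$. The closed loop is

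$$x^+=Ax+B\mu_N(x)+Gw. \tag{3}$$

It is *ISS* in a robustly invariant set if all trajectories in that set satisfy $\|x_k\|\le\beta(\|x_0\|,k)+\alpha(\max_{j<k}\|w_j\|)$, for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$.

The next two conditions are assumed only where stated.

**A1** (Standard Terminal Conditions) The set $X_f$ has the origin in its interior, and there is a gain $K$ such that $(x,Kx)\in Z$ and $(A+BK)x+Gw\in X_f$ for all $x\in X_f$ and $w\in W$. Moreover,
$$P=Q+K'RK+(A+BK)'P(A+BK).$$

**A2** (Riccati Terminal Conditions) **A1** holds with $K$ equal to the LQR gain.

For affine policies and compact $Z$, **A2** implies that (3) is ISS in $X_N$ (Goulart and Kerrigan, 2006, Thm. 13). A small example shows the mechanism that we will exploit under **A1**.

*Example 1.* Let $x=(s,t,p,a)\in\mathbb R^4$, $u=(b,y)\in\mathbb R^2$, $Q=I$, $R=I$ and

$$s^+=w,\quad t^+=s,\quad p^+=y,\quad a^+=p,$$

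with $w$ uniform on $[-1,1]$. The constraints are $\|x\|_\infty\le1$, $|y|\le1$ and

$$|b-2s|+\max\{|p+2a|,\ |t|/2\}\le1 .$$

**A1** holds with $Kx=(2s,0)$, $P=\mathrm{diag}(6,1,2,1)$ and $X_f=\{|s|,|t|\le1,\ |p|,|a|\le\frac14\}$.

Take $N\ge2$ and $x=(0,0,p,a)$ with $|p|\le\frac1{18}$ and $|a|\le\frac14$. In an admissible affine policy, the coefficient of $w_0$ in $b_1$ is at least $1+|y_0+2p|$. For $k\ge2$ the coefficient of $w_{k-1}$ in $b_k$ is at least $\frac32$, because $t_k=w_{k-2}$ may equal $\pm1$. Up to a constant, the cost is therefore at least

$$3y_0^2+\tfrac13(1+|y_0+2p|)^2 .$$

This expression is minimized at $y_0=-2p$. The bound is then attained by the admissible policy with $b_0=0$, $b_1=w_0$, $b_k=\frac32w_{k-1}$ for $k\ge2$, and $y_k=0$ for $k\ge1$. Hence $p^+=-2p$, and the origin is unstable for every $N\ge2$.

In the example, the growth of uncertainty along the prediction acts as a clock. The quantity $p+2a$ is penalized at prediction step one, but not at step zero or at later steps. An ill-chosen penalty one step ahead is a familiar cause of instability (Bitmead *et al.*, 1990). Here it arises within a time-invariant problem and survives as the horizon grows.

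## 3. A FAMILY OF STABLE PLANTS

Fix a matrix $L\in\mathbb R^{q\times q}$ and a symmetric body $Y\subset\mathbb R^q$. Our aim is to make the closed loop execute

$$p^+=\mathrm{proj}_Y(Lp) \tag{4}$$

using input constraints alone. Choose $\rho>0$ so that $Y$ and $3LY$ lie in $[-\rho,\rho]^q$. The construction also involves a linear map $T$, vectors $h$ and $c$, and scalars $\gamma,\eta>0$, which will be selected later.

The state is $x=(\xi,e)$, where $\xi=(s,t,a,p)$ with $s,t\in\mathbb R^r$ and $a,p\in\mathbb R^q$. The input is $u=(d,\ b+\gamma z,\ b-\gamma z,\ g,\ y)$, with $b,z,g,y\in\mathbb R^q$. The dynamics are

$$s^+=w,\quad t^+=s,\quad a^+=g-y,\quad p^+=y,\quad e^+=C\xi+Du. \tag{5}$$

For any $C$ and $D$ we have $A^3=0$. The input set $U$ is defined by

$$\|d\|_\infty\le1,\qquad |b_i|+\gamma|z_i|\le1\quad(i=1,\dots,q), \tag{6}$$

together with $\|g\|_\infty\le\rho$ and $y\in Y$. In the coordinates of $u$, the set $U$ is the product of a box and $Y$.

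Define the quadratic forms

$$\phi(d,b,z;s,t,a):=\|d-T(s,t)\|^2+\eta\|b-(h's+c'd)\mathbf 1\|^2+\eta^2\|z-a\|^2,$$

$$\ell(\xi,u):=\phi(d,b,z;s,t,a)+\eta^2\big(\|g-3Lp\|^2+\|y\|^2\big).$$

If $b$ is well inside its limits, then $z$ can cancel $a$ at no cost. If $b$ is driven to its limits, then (6) forces $z=0$ and $a$ is penalized. The inputs $d$ will determine at which prediction steps each case occurs.

*Proposition 2.* (Equivalent Cost). There exist $C$, $D$, $\nu>0$ and $P_0\succ0$ such that

$$\|x\|^2+\|u\|^2+\|Ax+Bu\|^2_{P_0}-\|x\|^2_{P_0}=\ell(\xi,u)/\nu . \tag{7}$$

Consequently, for $Q=I$ and $R=I$, the matrix $P_0$ solves the Riccati equation, the LQR input is the unique $u$ with $\ell(\xi,u)=0$, and

$$V_N=\|x\|_{P_0}^2+N\,\mathrm{tr}(G'P_0GC_w)+\frac1\nu\,\mathbb E\sum_{k=0}^{N-1}\ell(\xi_k,u_k)+\mathbb E\,x_N'(P-P_0)x_N . \tag{8}$$

PROOF. Let $\xi^\circ:=(0,s,g-y,y)$ be the undisturbed successor of $\xi$, and put

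$$\Sigma(\xi):=2\|s\|^2+\|t\|^2+\|a\|^2+(1+9\,\mathrm{tr}\,L'L)\|p\|^2 .$$

On the kernel of $\ell$, the input is a linear function of $\xi$, with $g=3Lp$ and $y=0$. There $\Sigma(\xi)-\Sigma(\xi^\circ)\ge\|\xi\|^2$, so this form is positive definite on the kernel. By Finsler's lemma, $\ell+\kappa(\Sigma(\xi)-\Sigma(\xi^\circ))$ is positive definite in $(\xi,u)$ for all small $\kappa>0$. For small $\nu>0$ it can thus be written as

$$\nu\big(\|\xi\|^2+\|u\|^2+\|C\xi+Du\|^2\big).$$

Setting $\|x\|_{P_0}^2:=(\kappa/\nu)\Sigma(\xi)+\|e\|^2$ gives (7). Minimizing (7) over $u\in\mathbb R^m$ gives the Riccati equation. Summing (7) along a trajectory and taking expectations gives (8). □

From here to the end of Section 6, the plant is (5) with these $C$ and $D$, and $Q=I$, $R=I$.

## 4. PRELIMINARY RESULTS

We first eliminate $(d,b,z)$. Suppose that $s,t,a$ and the decision variables $d,b,z$ are either all constant, or all affine functions of finitely many disturbances. In the second case (6) must hold for all disturbances in $W$. Define

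$$\Gamma(a):=\min_{(d,b,z)\text{ satisfying (6)}}\mathbb E\,\phi(d,b,z;s,t,a),\qquad \Psi(a):=\frac{\Gamma(a)-\Gamma(0)}{\eta^{2}} .$$

Replacing $z$ by zero preserves (6), so $\Gamma(0)$ is the minimum of the first two terms of $\mathbb E\phi$. It follows that

$$0\le\Psi(a)\le\|a\|_{\mathbb E}^2 . \tag{9}$$

Let $d^*$ be the feasible $d$ nearest to $T(s,t)$ in $\|\cdot\|_{\mathbb E}$, and let $\tau^*:=h's+c'd^*$.

*Lemma 3.* Suppose that $\|a\|_\infty\le2\rho$ everywhere.

(i) If $|\tau^*|\le1-2\gamma\rho$ everywhere, then $\Psi(a)=0$.

(ii) Suppose that $\|\tau^*\|_{\mathbb E}\le\Lambda$. Suppose also that there are $\lambda>0$ and a scalar function $b^*$ of the class considered, with $|b^*|\le1$, such that every feasible pair $(b_i,z_i)$ satisfies

$$\mathbb E[(b^*-b_i)(\tau^*-b^*)]\ge\lambda\max\{\|b^*-b_i\|_{\mathbb E},\ \gamma\|z_i\|_{\mathbb E}\}. \tag{10}$$

Then $\Psi(a)=\|a\|_{\mathbb E}^2$, provided that

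$$\eta\le1,\qquad 4\eta q\|c\|^2(\Lambda^2+4\rho^2)\le\lambda^2,\qquad 4\rho\eta<\lambda\gamma . \tag{11}$$

PROOF. (i) The choice $(d,b,z)=(d^*,\tau^*\mathbf 1,a)$ is feasible. It minimizes the first term of $\mathbb E\phi$ and makes the other two vanish, so $\Gamma(a)=\Gamma(0)$.

(ii) Let $(d,b,z)$ attain $\Gamma(a)$ and put $\tau:=h's+c'd$. The projection inequality, followed by comparison with $(d^*,0,0)$, gives

$$\|d-d^*\|_{\mathbb E}^2\le\|d-T(s,t)\|_{\mathbb E}^2-\|d^*-T(s,t)\|_{\mathbb E}^2\le\eta q(\Lambda^2+4\rho^2).$$

Thus $\|\tau-\tau^*\|_{\mathbb E}\le\lambda/2$. By (10) and the Cauchy–Schwarz inequality,

$$\|b_i-\tau\|_{\mathbb E}^2-\|b^*-\tau\|_{\mathbb E}^2\ge2\,\mathbb E[(b^*-b_i)(\tau-b^*)]\ge\lambda\gamma\|z_i\|_{\mathbb E}.$$

Also $\|z_i-a_i\|_{\mathbb E}^2-\|a_i\|_{\mathbb E}^2\ge-4\rho\|z_i\|_{\mathbb E}$. Replacing $(b_i,z_i)$ by $(b^*,0)$ therefore lowers the cost by at least $\eta(\lambda\gamma-4\rho\eta)\|z_i\|_{\mathbb E}$. Hence $z=0$, which gives $\Psi(a)\ge\|a\|^2_{\mathbb E}$. Equality follows from (9). □

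Write $\Psi_k$ for the function $\Psi$ at prediction step $k\ge1$. Its data are

$$(s_1,t_1)=(w_0,s),\qquad (s_k,t_k)=(w_{k-1},w_{k-2})\quad(k\ge2),$$

where $s$ is part of the current state. For arbitrary policies the minimization over $(d,b,z)$ is carried out pointwise, and the minimizer is continuous in $(s,t,a)$. In that case $\Psi_k$ is the expectation of the constant version of $\Psi$, and (9) still holds.

The next result shows that prediction steps one and two determine $p^+$, whatever happens later in the horizon.

*Lemma 4.* Let $N\ge4$, let the terminal data be arbitrary, and let $x\in X_N$ have $p\in Y$. Suppose that the constraints $(x_k,u_k)\in Z$ reduce to $u_k\in U$. Suppose also that, for some $\delta\in[0,\frac12]$,

$$\Psi_1(a)\ge(1-\delta)\|a\|^2,\qquad \Psi_2(\tilde a)\le\delta\sup\|\tilde a\|^2 \tag{12}$$

for all constants $a$ and all functions $\tilde a(w_0)$ in the policy class, both with values in $[-2\rho,2\rho]^q$. Let $y^*:=\mathrm{proj}_Y(Lp)$. Then the optimal policy has the following properties.

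(i) $\|y_0-y^*\|^2\le6\delta q\rho^2$.

(ii) If $P=P_0$ and $X_f=\mathbb R^n$, then $\|y_0-y^*\|^2\le12\delta(1+\|L\|^2)\|Lp\|^2$.

(iii) If $\delta=0$, then $g_0=(3Lp+y^*)/2$ and $\|u_0\|\le\kappa_0\|\xi\|$, where $\kappa_0$ depends only on the plant.

PROOF. Define

$$\begin{aligned}J(g,y)&:=\|g-3Lp\|^2+\|y\|^2+\|g-y\|^2\\&=2\big\|g-\tfrac12(3Lp+y)\big\|^2+\tfrac32\|y-Lp\|^2+3\|Lp\|^2 .\end{aligned}$$

Its minimum $J^*$ over $[-\rho,\rho]^q\times Y$ is attained at $y^*$ and $g^*:=(3Lp+y^*)/2$. On that set,

$$J(g,y)-J^*\ge\tfrac32\|y-y^*\|^2+2\big\|g-\tfrac12(3Lp+y)\big\|^2. \tag{13}$$

(i) By (5), $x_N$ depends on the inputs only through $u_{N-1}$, $g_{N-2}$ and $y_{N-2}$. Since $N\ge4$, we may vary $g_0,y_0,g_1$ and $(d_k,b_k,z_k)$ for $k=0,1,2$ without affecting the terminal cost or constraint. Hold all other inputs fixed, as functions of the disturbances, and minimize (8) over the three triples. It follows that the optimal $(g_0,y_0,g_1)$ minimizes

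$$\|g_0-3Lp\|^2+\|y_0\|^2+\Psi_1(g_0-y_0)+\|g_1-3Ly_0\|^2_{\mathbb E}+\Psi_2(g_1-y_1).$$

By (9) and (12), this is at least $J(g_0,y_0)-4\delta q\rho^2$. At the feasible point $(g^*,y^*,3Ly^*)$ it is at most $J^*+4\delta q\rho^2$. Hence $J(g_0,y_0)-J^*\le8\delta q\rho^2$, and (13) gives (i).

(ii) The last term of (8) now vanishes, and all the triples $(d_k,b_k,z_k)$ can be eliminated. The remaining inputs minimize

$$\sum_{k=0}^{N-1}\big(\|g_k-3Lp_k\|_{\mathbb E}^2+\|y_k\|_{\mathbb E}^2\big)+\sum_{k=1}^{N-1}\Psi_k(g_{k-1}-y_{k-1}).$$

This sum is at least $(1-\delta)J(g_0,y_0)$. If $(g_0,y_0,g_1)=(g^*,y^*,3Ly^*)$ and all other $g_k,y_k$ vanish, it is at most $J^*+9\delta\|Ly^*\|^2$. Since $J^*\le J(0,0)=9\|Lp\|^2$ and $\|y^*\|\le\|Lp\|$, the optimal inputs satisfy

$$(1-\delta)\big(J(g_0,y_0)-J^*\big)\le9\delta(1+\|L\|^2)\|Lp\|^2 .$$

Now apply (13).

(iii) The proof of (i) gives $(g_0,y_0)=(g^*,y^*)$, which is bounded by a multiple of $\|p\|$. The triple $(d_0,b_0,z_0)$ minimizes $\phi(\cdot\,;s,t,a)$ subject to (6). Comparison with the zero triple bounds it by a multiple of $\|\xi\|$. □

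We next show that the systems (4) contain all Lipschitz dynamics.

*Proposition 5.* Let $S$ be a non-empty compact subset of a Euclidean space and let $F:S\to S$ be Lipschitz. There exist $L$, a symmetric body $Y$, and a Lipschitz map $\iota:S\to Y$ with a linear left inverse, such that $\mathrm{proj}_Y(L\iota(\zeta))=\iota(F(\zeta))$ for all $\zeta\in S$.

PROOF. Choose $\epsilon>0$ so that $\epsilon F$ is $\frac14$-Lipschitz. For a large constant $\kappa_1$, the function

$$\psi(\zeta):=\big(\kappa_1+\tfrac14\|\zeta\|^2-\epsilon^2\|F(\zeta)\|^2\big)^{1/2}$$

is at least $1$ and is $\frac14$-Lipschitz on $S$. Then $f:=(-\epsilon F,\psi)$ is $\frac12$-Lipschitz, and $\|f(\zeta)\|^2=\kappa_1+\frac14\|\zeta\|^2$. For $\kappa_2>0$ put

$$o(\zeta):=(\zeta/2,\ f(\zeta)),\qquad \pi(\zeta):=(\zeta,0,\kappa_2)-o(\zeta)=(\zeta/2,\ \epsilon F(\zeta),\ \kappa_2-\psi(\zeta)).$$

Expanding, and using the formula for $\|f\|^2$, gives

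$$o(\zeta)'\big(\pi(\tilde\zeta)-\pi(\zeta)\big)=\tfrac12\|f(\tilde\zeta)-f(\zeta)\|^2-\tfrac18\|\tilde\zeta-\zeta\|^2\le0 .$$

Moreover, $o(\zeta)'\pi(\tilde\zeta)-\kappa_2\psi(\zeta)$ is bounded independently of $\kappa_2$. We may therefore fix $\kappa_2$ so that $o(\zeta)'\pi(\tilde\zeta)\ge\|o(\zeta)\|$ for all $\zeta,\tilde\zeta\in S$.

Let $Y_0$ be the convex hull of $\pi(S)$, $-\pi(S)$ and the unit ball. The two inequalities show that $\pi(\zeta)$ maximizes $o(\zeta)'y$ over $y\in Y_0$. Hence $\mathrm{proj}_{Y_0}(\zeta,0,\kappa_2)=\pi(\zeta)$. The result follows with $Y:=Y_0\times[-1,1]$, $\iota(\zeta):=(\pi(\zeta),1)$ and

$$L(p^1,p^2,p^3,p^4):=(p^2/\epsilon,\ 0,\ \kappa_2p^4,\ p^4).$$

A left inverse of $\iota$ is $p\mapsto2p^1$. □

## 5. DYNAMICS OF THE AFFINE RHC LAW

*Theorem 6.* (Realization with Affine Policies). Let $w$ be scalar, with $W=[-1,1]$ and variance $\sigma^2\in(0,1)$. Let $L\in\mathbb R^{q\times q}$, a symmetric body $Y\subset\mathbb R^q$ and $\theta\in(0,1)$ be given. There exist a plant (5) and symmetric bodies $X$ and $U$, which are boxes if $Y$ is a box, such that the following hold for affine policies with $Z=X\times U$, $Q=I$ and $R=I$.

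(i) For every $N\ge4$ and all terminal data with $X_N\ne\emptyset$, the set $X_N$ equals $X$ and is robustly invariant, and the closed loop (3) satisfies
$$p^+=\mathrm{proj}_Y(Lp)\qquad\text{for all }x\in X,\ w\in W.$$
The component $p$ ranges over $Y$ as $x$ ranges over $X$.

(ii) There are terminal data satisfying **A1**, with $K=0$ and $X_f=X$.

(iii) If $W$ is replaced by $\theta W$, there are terminal data satisfying **A2**.

PROOF. Put

$$\epsilon:=\frac{1-\theta}2,\qquad \Delta:=\frac{\epsilon(1-\sigma^2)}{4(1+\sigma^2)},\qquad h:=1+\frac\epsilon2-\Delta,\qquad\gamma:=\frac\Delta{2\rho}.$$

Let $d$ have four components $d^{ij}$, with $i\in\{0,1\}$ and $j\in\{-1,1\}$, and set

$$T(s,t)^{ij}:=(1+i\epsilon)s+j\epsilon t,\qquad c'd:=\tfrac12\sum_{j=\pm1}(d^{0j}-d^{1j}).$$

Choose $\eta$ to satisfy (11) with $\lambda=\sigma^2\Delta/2$ and $\Lambda=2$. Let

$$X:=\{x\mid |s|,|t|\le1,\ \|a\|_\infty\le2\rho,\ p\in Y,\ \|e\|_\infty\le\bar e\},$$

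where $\bar e>0$ bounds $\|C\xi+Du\|_\infty$ for these $\xi$ and all $u\in U$. Then $x^+\in X$ for all $x\in X$, $u\in U$ and $w\in W$, so the state constraints hold automatically. Since $A^N=0$, a policy that is admissible from one point of $X$ is admissible from all of them. To prove (i), it remains to verify (12) with $\delta=0$ and apply Lemma 4.

*Prediction step two.* The function $\bar d+m_1w_1+m_0w_0$ is bounded by one on $W^2$ exactly when $|\bar d|+|m_1|+|m_0|\le1$. Its squared norm is $\bar d^2+\sigma^2(m_1^2+m_0^2)$. Projecting the targets $(1+i\epsilon)w_1+j\epsilon w_0$ onto this set gives

$$d^{*0j}=(1-\tfrac\epsilon2)w_1+j\tfrac\epsilon2w_0,\qquad d^{*1j}=w_1 .$$

Thus $\tau^*=(h-\epsilon/2)w_1=(1-2\gamma\rho)w_1$, and Lemma 3(i) gives $\Psi_2=0$.

*Prediction step one.* The targets are now $(1+i\epsilon)w_0+j\epsilon s$, where $s\in[-1,1]$ is known. We must minimize

$$(\bar d-j\epsilon s)^2+\sigma^2(m_0-1-i\epsilon)^2\quad\text{subject to}\quad|\bar d|+|m_0|\le1.$$

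The solution is

$$m_0=1-\epsilon\alpha_i,\qquad\bar d=j\,\mathrm{sgn}(s)\,\epsilon\alpha_i,\qquad \alpha_i:=\frac{(|s|-i\sigma^2)_+}{1+\sigma^2}.$$

Indeed, $m_0>0$ and the constraint is active. The optimality conditions hold with multiplier $2\epsilon\sigma^2(i+\alpha_i)$, because $|s|-\alpha_i\le\sigma^2(i+\alpha_i)$, with equality when $\alpha_i>0$. It follows that $\tau^*=\tilde hw_0$, where

$$\tilde h=h-\epsilon(\alpha_0-\alpha_1)=h-\epsilon\,\frac{\min\{|s|,\sigma^2\}}{1+\sigma^2}\in[1+\Delta,\,2].$$

We check (10) with $b^*=w_0$. For a feasible pair $(b_i,z_i)$, the affine function $f:=w_0-b_i$ satisfies $f(1)\ge\gamma|z_i(1)|$ and $-f(-1)\ge\gamma|z_i(-1)|$. Therefore

$$\mathbb E[f\,(\tau^*-w_0)]=\tfrac12(\tilde h-1)\sigma^2\big(|f(1)|+|f(-1)|\big).$$

The norm $\|\cdot\|_{\mathbb E}$ of an affine function of $w_0$ is at most its largest absolute value at $\pm1$. Hence (10) holds, and Lemma 3(ii) gives $\Psi_1(a)=\|a\|^2$. This proves (i).

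For (ii), take $P=I+A'A+(A^2)'A^2$.

For (iii), take $P=P_0$ and $X_f=\{x\in X\mid|s|,|t|\le\theta\}$. By Proposition 2, the LQR is

$$d=T(s,t),\quad b=(h-\epsilon)s\mathbf 1,\quad z=a,\quad g=3Lp,\quad y=0.$$

On $X_f$ it gives $\|d\|_\infty\le(2-\theta)\theta\le1$ and $|b_i|+\gamma|z_i|\le h-\epsilon+\Delta<1$, so its input lies in $U$. It leaves $X_f$ invariant when $|w|\le\theta$. □

*Corollary 7.* In the setting of Theorem 6, each of the following can be arranged by one plant, simultaneously for all $N\ge4$ and all feasible terminal data.

(i) For a given Lipschitz map $F:S\to S$ as in Proposition 5, there are a compact robustly invariant set $\mathcal S\subset X$ and a matrix $H$ with $H\mathcal S=S$, such that $Hx^+=F(Hx)$ for all $x\in\mathcal S$ and $w\in W$.

(ii) The constraints are boxes and, from every initial state off a hyperplane, one input eventually switches between its two limits at every step, whatever the disturbances.

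(iii) The constraints are boxes and, under the design distribution, the closed loop has at least three stationary distributions with disjoint supports.

PROOF. For (i), use Proposition 5 and $\mathcal S:=\{x\in X\mid p\in\iota(S)\}$. For (ii), take $Y=[-1,1]$ and $L=-2$, and recall that $p^+$ is the input $y$. For (iii), take $Y=[-1,1]$ and $L=2$, so that $p=-1,0,1$ are fixed points of (4). The law $\mu_N$ does not depend on $e$, and $a^+$ depends only on $p$. For each of the three values of $p$, the state $x_k$ with $k\ge3$ is therefore a fixed function of $(w_{k-1},w_{k-2},w_{k-3})$, and its distribution is stationary. □

## 6. DYNAMICS OF THE OPTIMAL LAW

We now allow arbitrary policies and impose only input constraints, so that $Z=\mathbb R^n\times U$. We begin by identifying the infinite horizon law.

*Proposition 8.* Let $P=P_0$ and $X_f=\mathbb R^n$. There is a constant $\bar V$ such that $V_N^*-N\bar V$ converges to a convex function $V_\infty$ satisfying

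$$\bar V+V_\infty(x)=\min_{u\in U}\big\{\|x\|^2+\|u\|^2+\mathbb E\,V_\infty(Ax+Bu+Gw)\big\}. \tag{14}$$

The minimizer $\mu_\infty(x)$ is unique, is continuous in $x$, and equals $\lim_N\mu_N(x)$. It minimizes the long-run average expected cost.

PROOF. Let $\phi_0(s,t)$ be the minimum of $\phi(\cdot\,;s,t,0)$ subject to (6). Then $\ell-\phi_0\ge0$ for $u\in U$, so the optimal value of $\mathbb E\sum_{k<N}(\ell-\phi_0)$ is nondecreasing in $N$. The choice $g=y=z=0$, with $(d,b)$ optimal, bounds this value by $\eta^2(9\|Lp\|^2+\|a\|^2)$. For $k\ge2$, the number $\mathbb E\phi_0(s_k,t_k)$ is independent of $k$, of $x$ and of the policy.

By (8), for a suitable $\bar V$ the convex functions $V_N^*-N\bar V$, $N\ge2$, therefore increase to a limit of at most quadratic growth. By monotone convergence, the correspondingly shifted minimands in the dynamic programming recursion increase to the minimand in (14). All are finite and convex in $(x,u)$, so the convergence is uniform on compact sets. The limit is strictly convex in $u$. This proves (14) and the claims about the minimizer.

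Finally, $A^3=0$ and $U$ is bounded, so $\mathbb EV_\infty(x_k)$ is bounded in $k$ under every policy. Summing (14) along trajectories shows that no policy has average cost below $\bar V$, and that $\mu_\infty$ attains it. □

*Theorem 9.* (Realization with Arbitrary Policies). Given $L$, a symmetric body $Y$ and $\varepsilon>0$, there is a $\delta>0$ with the following property. Let $w\in\mathbb R^r$ have any distribution allowed in Section 2, and let $W_0=-W_0$ be a compact set containing the origin with $\Pr(w\in W_0)<\delta$. Then there is a plant (5) such that, at every state with $s\in W_0$ and $p\in Y$:

(i) for every $N\ge4$ and all feasible terminal data, $\mu_N$ gives $\|p^+-\mathrm{proj}_Y(Lp)\|\le\varepsilon$;

(ii) the infinite horizon law $\mu_\infty$ gives $\|p^+-\mathrm{proj}_Y(Lp)\|\le\varepsilon\|p\|$.

If $w=\pm1$ with equal probability and $W_0=\{0\}$, there is a plant for which both statements hold with $\varepsilon=0$.

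PROOF. Choose $\delta\in(0,\frac12]$ so that $6\delta q\rho^2$ and $12\delta(1+\|L\|^2)\|L\|^2$ are at most $\varepsilon^2$. By Lemma 4 and Proposition 8, it suffices to establish (12) for all $s\in W_0$. Set $h=0$ and $\gamma=1/(4\rho)$. In the constant version of Lemma 3 we then have $\tau^*(s,t)=c'\,\mathrm{sat}(T(s,t))$.

Functions of this form approximate every odd continuous function uniformly on a symmetric compact set. This is a standard ridge function argument (cf. Pinkus, 1999). Odd polynomials are dense among such functions, and each is a linear combination of odd powers of linear forms. On a symmetric interval, an odd power is a uniform limit of odd piecewise linear functions. These are in turn linear combinations of the functions $\zeta\mapsto\mathrm{sat}(\zeta/\alpha)$, $\alpha>0$.

Since $W_0$ is compact and symmetric, there is an even continuous function $\chi$, equal to one on $W_0$, with $\Pr(\chi(w)\ne0)<\delta$. For almost every $f\in\mathbb R^r$, Fubini's theorem gives $\Pr(f'w=0)=\Pr(w=0)<\delta$. After scaling $f$ we have $\Pr(|f'w|<3)<\delta$. Choose a centred ball $\mathcal B\supset W_0$ so large that

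$$\Pr(|f'w|<3)+\Pr(w\notin\mathcal B)<\delta,\qquad\Pr(\chi(w)\ne0)+2\Pr(w\notin\mathcal B)<\delta .$$

Select $T$ and $c$ so that $|\tau^*(s,t)-\chi(t)f's|\le\frac12$ on $\mathcal B\times\mathcal B$. Then, for all $s\in W_0$,

$$\Pr\big(|\tau^*(w_0,s)|\ge2\big)\ge1-\delta,\qquad\Pr\big(|\tau^*(w_1,w_0)|\le\tfrac12\big)\ge1-\delta. \tag{15}$$

Choose $\eta$ to satisfy (11) with $\lambda=1$ and $\Lambda=\sum_i|c_i|$. Where $|\tau^*|\le\frac12$, Lemma 3(i) applies. Where $|\tau^*|\ge2$, condition (10) holds with $b^*=\mathrm{sgn}\,\tau^*$, since $b^*(b^*-b_i)=|b^*-b_i|\ge\gamma|z_i|$, so Lemma 3(ii) applies. Using (9) elsewhere and taking expectations gives (12).

For the last claim, take $T(s,t)=(s+2t,\ t)$ and $c=(2,-2)$. Then $\tau^*(w_0,0)=2w_0$ and $\tau^*(w_1,w_0)=0$, so (15) holds with $\delta=0$. □

Because $s^+=w$ and $p^+\in Y$, the estimates of Theorem 9 apply from the first step onwards for as long as the disturbances remain in $W_0$. This set need not be small in diameter. If $w$ is uniform on $[-1,1]^r$, then $[-0.99,0.99]^r$ qualifies once $r$ is large.

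*Corollary 10.* (Saturating Inputs and Gaussian Noise). There is a plant with $A^3=0$, a scalar standard Gaussian disturbance, box input constraints and $Q=I$, $R=I$, for which the origin is an unstable equilibrium of the undisturbed closed loop under $\mu_\infty$. Undisturbed trajectories starting arbitrarily near the origin enter a permanent oscillation, in which one input alternates in sign at no less than three quarters of its limit.

PROOF. Apply Theorem 9 with $Y=[-1,1]$, $L=-2$, $\varepsilon=\frac14$ and a short interval $W_0$. By symmetry and uniqueness, $\mu_\infty(0)=0$. For $s\in W_0$ and $0<|p|\le1$, the successor $p^+$ has the opposite sign to $p$, and $|p^+|\ge\min\{\frac74|p|,\frac34\}$. □

*Remark 11.* Some restriction on the disturbances is necessary in Theorem 9, because $\mu_\infty$ forgets its initial state under the design distribution. The argument is the value loss method of turnpike theory (cf. Brock and Majumdar, 1978). Put
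$$\mathcal D(x,\tilde x):=V_\infty(x)+V_\infty(\tilde x)-2V_\infty\big(\tfrac12(x+\tilde x)\big)\ge0.$$
Using the average of the two optimal inputs at the midpoint in (14) gives $\mathcal D(x,\tilde x)\ge\frac12\|x-\tilde x\|^2+\mathbb E\,\mathcal D(x^+,\tilde x^+)$. Thus $\sum_k\mathbb E\|x_k-\tilde x_k\|^2<\infty$ for two trajectories driven by the same noise. Corollary 7(iii) shows that the affine law can lose this property at every horizon $N\ge4$.

*Corollary 12.* (Undecidability). Consider rational plants with $A^3=0$, a scalar disturbance, rational box constraints, $Q=I$ and $R=I$. No algorithm decides either of the following.

(i) Whether the affine RHC law is ISS in $X_N$, where $N\ge4$ is fixed, $w$ is uniform on $[-1,1]$, and the terminal data satisfy **A1**.

(ii) Whether the infinite horizon optimal law, for input constraints only and equiprobable $w=\pm1$, makes the undisturbed closed loop globally asymptotically stable.

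PROOF. Blondel *et al.* (2001) proved that global asymptotic stability of $p^+=\mathrm{sat}(Lp)$, for rational $L$, is undecidable. We reduce from this problem, as Korda (2021) does for neural network controllers.

Take $Y=[-1,1]^q$ in Theorem 6, with $\theta=\frac12$ and the terminal data of part (ii), or in the last claim of Theorem 9. All data can be computed as rationals. In particular, $\kappa$ and $\nu$ in Proposition 2 are found by repeated halving and exact tests of definiteness. Rational $C$ and $D$ are found by completing squares and writing each positive rational coefficient as a sum of four rational squares.

In case (i), $p^+=\mathrm{sat}(Lp)$ for all disturbances. By (5) and Lemma 4(iii), there is a constant $\kappa_3$ such that

$$\|x_{k+1}\|\le\kappa_3(\|\xi_k\|+|w_k|),\qquad\|\xi_{k+2}\|\le\kappa_3(\|p_{k+1}\|+|w_{k+1}|+|w_k|)$$

for all $k\ge0$. If the saturated system is globally asymptotically stable, then $p_k$ obeys a $\mathcal{KL}$ bound, and these inequalities give ISS. Conversely, ISS gives a $\mathcal{KL}$ bound for the saturated system on $Y$, which all of its trajectories enter in one step.

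In case (ii), $\mu_\infty$ is continuous and vanishes at the origin. After one undisturbed step we have $s=0$ and $p\in Y$, and the same argument applies with $w_k=0$. □

## 7. STABILITY OF A MODIFIED RHC LAW

We return to a general plant (1), general weights, affine policies and a compact set $Z$. Under an affine policy, $x_k=\bar x_k+\sum_{j<k}\Phi_{k,j}w_j$, where $\bar x_k$ is the undisturbed prediction. The cost splits as

$$V_N=V^0+\sum_{j=0}^{N-1}c_j,\qquad c_j:=\mathrm{tr}(S_jC_w),$$

where $V^0$ is the cost of the undisturbed prediction and

$$S_j:=\Phi_{N,j}'P\Phi_{N,j}+\sum_{k=j+1}^{N-1}\big(\Phi_{k,j}'Q\Phi_{k,j}+M_{k,j}'RM_{k,j}\big).$$

Under **A1**, the terminal controller gives $c_j=\bar c:=\mathrm{tr}(G'PGC_w)$ for every $j$. In Example 1 the controller spends nominal cost at every step in order to push $c_0$ further below $\bar c$. We remove this incentive by minimizing

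$$\hat V_N:=V^0+\sum_{j=0}^{N-1}(c_j-\bar c)_+ \tag{16}$$

over the same admissible policies. This function is continuous and jointly convex in the state and the policy, and strictly convex in $(v_0,\dots,v_{N-1})$. The admissible pairs of state and policy form a compact convex set. Hence the value function $\hat V_N^*$ is convex and bounded on the compact set $X_N$, and the first input $\hat\mu_N(x)$ is unique.

*Lemma 13.* (Goulart and Kerrigan, 2006, Prop. 9). Consider $x^+=f(x)+Gw$ with $w\in W$, where $f$ is continuous at the origin and $f(0)=0$. Let $\mathcal X$ be compact and robustly invariant, with the origin in its interior. Suppose that a convex function $V$ satisfies $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ and $V(f(x))-V(x)\le-\alpha_3(\|x\|)$ on $\mathcal X$, with $\alpha_i\in\mathcal K_\infty$. Then the system is ISS in $\mathcal X$.

*Theorem 14.* (ISS without the Riccati Condition). Let $Z$ be compact, let **A1** hold and let $N\ge1$. Then the closed loop under $\hat\mu_N$ satisfies the constraints and is ISS in $X_N$. If the actual disturbances are independent, lie in $W$, and have zero mean and covariance at most $\theta C_w$ with $\theta\in[0,1]$, then

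$$\limsup_{k\to\infty}\frac1k\,\mathbb E\sum_{i<k}\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)\le\theta\bar c . \tag{17}$$

If **A2** holds, then $\hat\mu_N=\mu_N$.

PROOF. Take an optimal policy at $x\in X_N$, and let $w\in W$. Fix $w_0=w$, discard the first input and append the terminal controller. By **A1** the resulting affine policy is admissible from $x^+$, so $X_N$ is robustly invariant.

By the Lyapunov equation in **A1**, the disturbance costs of the new policy are $c_1,\dots,c_{N-1},\bar c$. Its undisturbed cost is the cost of the old policy along $(w,0,\dots,0)$, less the first stage. Thus, for a vector $l$ depending only on $x$,

$$\hat V_N^*(x^+)\le\hat V_N^*(x)-\|x\|_Q^2-\|\hat\mu_N(x)\|_R^2-(c_0-\bar c)_++l'w+w'S_0w. \tag{18}$$

At $w=0$ this is the decrease required in Lemma 13. We also have $\hat V_N^*(x)\ge\|x\|_Q^2+\|\hat\mu_N(x)\|_R^2$, while the terminal controller gives $\hat V_N^*(x)\le\|x\|_P^2$ on $X_f$. Hence $\hat\mu_N$ vanishes and is continuous at the origin. Since $\hat V_N^*$ is bounded and $X_f$ is a neighbourhood of the origin, $\hat V^*_N$ is at most a multiple of $\|x\|^2$ on $X_N$. Lemma 13 now gives ISS.

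The conditional expectation of the last three terms of (18) is at most $\theta c_0-(c_0-\bar c)_+\le\theta\bar c$. Summing over time gives (17).

Under **A2**, optimality of the LQR gives $S_j\succeq G'PG$ for every policy. Then $\hat V_N=V_N-N\bar c$, and the two laws coincide. □

## 8. CONCLUSIONS

The Riccati condition in the stability theorem of Goulart and Kerrigan admits no uniform relaxation. When the LQR misses admissibility by an arbitrarily small factor, expected value RHC over affine policies can execute any Lipschitz dynamics on a compact set, and neither longer horizons nor other terminal data prevent this. The infinite horizon optimal law forgets its initial state under the design noise, but it too can destabilize a stable plant when that noise subsides. For affine policies and compact constraints, the cost (16) restores ISS under standard terminal conditions, and gives an average cost bound that scales with the actual noise.

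Our constructions use several inputs: two in Example 1, and eight in the simplest case of Theorem 6. We have not determined whether the optimal regulator can destabilize a plant with a single saturating input and Gaussian noise.
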